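# Braid: Alternating Prediction Smoothing Attains the Sharp Threshold for Prompt-Patching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictions of a language model (LM) can often be corrected without labels by smoothing them over nearest neighbors in several embedding spaces. Existing analysis of this procedure ties the result to the quality of the initial prompt. We ask how good the embeddings must be for the quality of the prompt to stop mattering. Suppose that $N$ embeddings are independent given the labels, and that in each one a fraction $M=(1+\rho)/2$ of the $k$-nearest-neighbor links join points with the same label. We assume nothing else about their geometry, and we let the LM's errors depend on all of them. We prove that the answer is a sharp threshold, $(N-1)k\rho^2=1$. Above it, a linear-time method, Braid, turns an arbitrarily small advantage of the smoothed LM over chance into an error rate that does not depend on the LM and has the optimal exponent in $N$. At or below it, no method can guarantee such an amplification. Independent stochastic block models have threshold $Nk\rho^2=1$, so worst-case geometry costs exactly one embedding. We also find the threshold for unequal embeddings, and show that it governs recovery with no LM at all.

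## 1 Introduction

Prompted LMs are a cheap source of labels, but finding their mistakes usually takes labeled data. Guha et al. [1] proposed *prompt-patching*, which corrects the predictions using unlabeled data alone. Their method, Embroid, averages the LM's predictions over the $k$ nearest neighbors of each point in $N$ embedding spaces, and then merges these votes by weak supervision.

Their analysis attributes the gain to two quantities, the accuracy of the prompt and the smoothness of the embeddings. It treats the predictions on different neighbors as independent given the label, and it studies one round of smoothing. One round reads only $Nk+1$ predictions per point, so it cannot rescue predictions that are close to coin flips.

This leaves open what prompt-patching can achieve in principle. *Can smooth embeddings make up for an arbitrarily weak prompt, and how smooth must they be?* The difficulty is that smoothness says very little about a neighbor graph. The graph may fall into tiny clusters, so that further smoothing recycles the same predictions. It may have hubs, so that a single mistake reaches much of the dataset. The LM may also err on entire neighborhoods.

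We answer the question when the embeddings are conditionally independent, with no model for any single embedding. Our method, Braid, smooths repeatedly and never uses the same embedding twice in a row. A walk of this kind cannot be trapped by the geometry of one embedding.

Our contributions are: (1) the exact threshold, $\sum_j s_j/(1+s_j)=1$ with $s_j=k_j\rho_j^2$, and a linear-time method that attains it; (2) an explicit error bound for equal embeddings that is optimal up to a factor $O(\sqrt N)$; and (3) the same threshold and error bound, up to a global sign, with no LM, which allows adversarial LM errors to be repaired.

## 2 Related work

**Correcting weak labels.** Besides [1], expansion conditions explain when a student can correct its teacher [2], and recent work certifies the gain from smoothing a weak teacher along a graph [3]. The graphs we consider may individually have no expansion.

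**Co-training.** Blum and Mitchell [4] introduced the amplification of a weak predictor through conditionally independent views. They require a hypothesis class that is learnable under label noise. We have no hypothesis class, and our sample size does not depend on dimension. Alternating between graphs is also an established idea, both in co-training [5] and in alternating and multi-view diffusion [6, 7]. What is new here is the proof that it reaches the information-theoretic limit for arbitrary graphs.

**Community detection.** The closest results are Kesten–Stigum thresholds for block models [8, 9, 10], for their multilayer versions [11, 12], and for multi-view Gaussian models [13]. For independent sparse layers with mean degrees $k_j$ and label correlations $\rho_j$, the threshold is $\sum_jk_j\rho_j^2=1$ [11, 12]. These results specify the law of every layer. In our setting each layer is worst-case, and only the alignment between layers is random.

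**Techniques.** We use second moments of self-avoiding walks as in [9, 10, 14], and a randomized evaluation in the spirit of color coding [15]. Our short-path calculations are related to the theory of permutation-invariant matrices [16], and our combining rule resembles Catoni's influence function [17]. The hard instance is a variant of the bipartite block model [18]. Its analysis follows [8] and the tree bounds of [19, 20].

## 3 Problem setup and background

**Problem setup.** There are $n$ points with i.i.d. uniform hidden labels $y\in\{\pm1\}^n$ and LM predictions $\lambda\in\{\pm1\}^n$. We write $\langle f,g\rangle$ for the *average* of $f_ug_u$, $\|f\|^2=\langle f,f\rangle$, and $\bar f$ for the mean of $f$. The fraction of mistakes made by $\hat y$ is $\mathrm{err}(\hat y)$.

Embedding $j$ gives a matrix $P_j$, with $P_j(u,v)=1/k_j$ if $v\ne u$ is one of the $k_j$ neighbors of $u$, and $0$ otherwise. Any directed graph of out-degree $k_j$ is allowed. Fix $\rho_j\in(0,1)$. We say that the embeddings are **smooth**, and that the LM has **edge** $\gamma$, if respectively
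$$\langle y,P_jy\rangle\ge\rho_j\ \text{ for all } j,\qquad\qquad \langle y-\bar y,\,P_1\lambda\rangle\ge\gamma .$$
The first is an averaged form of $M$-smoothness in [1], with $\rho_j=2M_j-1$. The second says that one of Embroid's neighborhood averages is positively correlated with the label.

**Assumption 3.1 (independent views).** Condition on $y$. For every $S\subseteq[n]$, the law of $(\lambda_S,P_1,\dots,P_N)$ is unchanged when the vertices of each $P_j$ are relabeled by a separate permutation that preserves $y$ and fixes $S$ pointwise.

**Background.** The assumption holds in the usual co-training setting, where points are i.i.d. and their embeddings are independent given the label. (Break distance ties with independent random keys.) Indeed, condition on $y$ and on all data of the points in $S$. The remaining embeddings are then independent across both points and views, with laws that depend only on the view and the label. Here $\lambda_u$ may be any randomized function of point $u$, including its label and all its embeddings. The distributions may depend on $n$.

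## 4 Braid

Braid first builds a seed vector from the LM's predictions on a small set of points, and sets those points aside. This confines the LM's influence to one view. It then repairs hubs, smooths along alternating paths, and combines the resulting votes.

> **Algorithm 1: Braid.** The parameters $p,\alpha,\delta,L,J,\mu$ and the weights are chosen in Appendix B. They depend only on $N,(k_j,\rho_j),\gamma$ and the tolerance $\varepsilon$.
>
> 1. **Seed.** Let $H$ be the set of points whose column sum in $P_1$ exceeds $1/(p^2\gamma)$. Put each point in $R$ independently with probability $p$. On $V=[n]\setminus(H\cup R)$, let $w=w_0-\bar w_0$, where
> $$w_0(u)=\sum_{v\in H}P_1(u,v)\lambda_v+\frac1p\sum_{v\in R\setminus H}P_1(u,v)\lambda_v .$$
> 2. **Repair hubs.** Apply Lemma B.1 to each $P_j$. Restrict the result to $V$, center its rows and columns, and multiply by a weight. Call this matrix $A_j$.
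> 3. **Alternate.** Draw $\xi_v=2e^{\mathrm i\theta_v}$, with the $\theta_v$ i.i.d. of density $(1+\cos\theta)/2\pi$. Set $f_1^0=\xi\circ w$ and $f_j^0=0$ for $j\neq1$, where $\circ$ is the entrywise product. Iterate
> $$f_j^{t+1}=\xi\circ A_j\sum_{i\ne j}f_i^t .$$
> Average $\mathrm{Re}(f_j^L+f_j^{L+1})$ over $J$ draws of $\xi$, and rescale to obtain $F_j$ with $\|F_j\|=1$.
> 4. **Combine.** Let $q(x)=(1+\mu x)^2+1-\mu^2$. For $u\in V$, sample $\hat y_u=1$ with odds $\tau\prod_j q(F_j(u))/q(-F_j(u))$. Choose $\tau$ so that these probabilities average to $1/2$. Outside $V$, keep $\lambda_u$.

The *unseeded* version ignores the LM. It takes $V=[n]$, lets $w$ be independent random signs, and uses $L=\Theta(\log n)$.

We have $\mathbb E\xi_v=1$ and $\mathbb E\xi_v^r=0$ for $r\ge2$. Step 3 therefore estimates a sum over alternating walks that never revisit a point. With equal parameters there are about $((N-1)k)^L$ such walks from each point, and each carries a signal of about $\gamma\rho^L$. This suggests a signal-to-noise ratio of $\gamma^2((N-1)k\rho^2)^L$.

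## 5 Theoretical analysis

Let $s_j=k_j\rho_j^2$. In the *equal case*, where $k_j=k$ and $\rho_j=\rho$, let $\kappa=(N-1)k\rho^2$. The condition $\sum_js_j/(1+s_j)>1$ then reads $\kappa>1$.

**Theorem 5.1.** *Suppose that $\sum_j s_j/(1+s_j)>1$. There is $\mu\in(0,1)$, depending only on $N$ and $(k_j,\rho_j)$, such that the following holds with*
$$e_*=\tfrac12(1-\mu^2)^{N/2}.$$
*For every $\varepsilon>0$ there is $C=C(N,(k_j,\rho_j),\varepsilon)$ such that, under Assumption 3.1:*

*(a) If $\gamma\in(0,1]$ and $n\ge C/\gamma^3$, Braid uses at most $n(2/\gamma)^C$ arithmetic operations. Outside an event of probability $\varepsilon$, if the embeddings are smooth and the LM has edge $\gamma$, then $\mathrm{err}(\hat y)\le e_*+\varepsilon$.*

*(b) If $n\ge C$, unseeded Braid uses at most $n^C$ operations. Outside an event of probability $\varepsilon$, if the embeddings are smooth, then $\min\{\mathrm{err}(\hat y),\mathrm{err}(-\hat y)\}\le e_*+\varepsilon$.*

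*In the equal case one can take*
$$\mu=\rho\,\frac{\kappa-1}{\kappa-\rho^2}\ \ge\ \Big(1-\frac1\kappa\Big)\rho .$$

Part (b) uses Assumption 3.1 only with $S=\emptyset$, which does not involve the LM. The triangle inequality then gives the following.

**Corollary 5.2.** *In (b), let $\lambda$ be chosen by an adversary who sees the labels and the graphs, subject to $\mathrm{err}(\lambda)<\frac12-e_*-\varepsilon$. Whenever the conclusion of (b) holds, the one of $\pm\hat y$ that is closer to $\lambda$ has error at most $e_*+\varepsilon$.*

The threshold cannot be lowered, even by a method with unlimited computation and access to the embedding vectors.

**Theorem 5.3.** *Suppose that $\sum_js_j/(1+s_j)\le1$. There is a function $\psi$, with $\psi(\beta)\to0$ as $\beta\downarrow\frac12$, such that the following holds for every $\beta\in(\frac12,1)$.*

*(a) There are instances satisfying Assumption 3.1, with $n\to\infty$, in which the LM is correct independently with probability $\beta$, and in probability $\langle y,P_jy\rangle\to\rho_j$ and $\langle y-\bar y,P_1\lambda\rangle\to(2\beta-1)\rho_1$. On them, every method has*
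$$\mathbb E\,\mathrm{err}(\hat y)\ge\tfrac12-\tfrac12\sqrt{\psi(\beta)}-o(1).$$
*Every method that ignores the LM has $\mathbb E|\langle\hat y,y\rangle|\to0$.*

*(b) The same holds for mixtures of i.i.d. instances with conditionally independent embeddings, with each $\rho_j$ in the two limits multiplied by a factor of at least $1-(2\pi k_j)^{-1/2}$.*

*In the equal case with $\kappa<1$, we have $\psi(\beta)\le2(2\beta-1)^2/(1-\kappa)$.*

**Proposition 5.4.** *In the equal case, there are i.i.d. instances with conditionally independent embeddings that are smooth and have edge $\rho$ with probability tending to one, and on which every method has expected error at least $c_\rho N^{-1/2}(1-\rho^2)^{N/2}$. Here $c_\rho>0$ depends only on $\rho$.*

These results have several consequences.

- **Prompt quality.** Above the threshold, the edge affects only the amount of unlabeled data and computation. Strictly below it, the worst-case advantage over chance in the equal case is at most a constant times that of the prompt.
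- **Geometry.** A block-model layer contributes $s_j$ toward the threshold, while an arbitrary layer contributes $s_j/(1+s_j)$. One embedding never suffices in the worst case. Two suffice exactly when $s_1s_2>1$.
- **Error rate.** In the equal case $1-\mu^2\le1-\rho^2+\frac{2}{(N-1)k}$, so $e_*\le\frac12e^{2/(k(1-\rho^2))}(1-\rho^2)^{N/2}$. For fixed $\rho$, this matches Proposition 5.4 up to $O(\sqrt N)$.
- **Example.** With $N=3$ and $k=10$, a setting used in [1], the threshold is $M\approx0.612$. At $M=0.9$ we get $e_*<0.13$ for every positive edge.

## 6 Conclusion

For conditionally independent embeddings, one inequality in their smoothness and neighborhood sizes decides whether an arbitrarily weak prompt can be patched. The results concern balanced binary tasks, and our constants are large. For i.i.d. data the threshold is located up to a factor $1-O(k^{-1/2})$, whereas under Assumption 3.1 it is exact. The guarantee is an absolute error level, so it does not promise to improve a prompt whose error is already below $e_*$. Real embeddings also share information other than the label, and finding the threshold under such dependence remains open.

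## A Notation

| Symbol | Meaning |
|---|---|
| $z$ | The labels on $V$, standardized so that $\bar z=0$ and $\lVert z\rVert=1$. |
| $r_j,\ \nu_j$ | $r_j=\langle z,A_jz\rangle$ and $\nu_j=\lVert A_jz-r_jz\rVert^2$. |
| $\sigma_j^2$ | An upper bound on $\sum_vA_j(u,v)^2$, valid for every $u$. |
| $\gamma'$ | The seed correlation $\langle z,w\rangle$. |
| $\Lambda(x)$ | For $x\in(0,\infty)^N$, the spectral radius of the matrix $(x_j\mathbf 1[i\ne j])_{i,j}$. |
| $\Lambda,\ \vartheta$ | $\Lambda=\Lambda(r)$ and $\vartheta=\Lambda(\sigma^2)/\Lambda^2$. |
| $h_j$ | $1/(\Lambda+r_j)$. |

The number $\Lambda(x)$ is the positive root of $\sum_jx_j/(\Lambda(x)+x_j)=1$, because at that root the positive vector with entries $1/(\Lambda(x)+x_j)$ is an eigenvector. In particular,
$$\sum_{i\ne j}r_ih_i=\Lambda h_j=1-r_jh_j. \tag{1}$$
We call the views *colors*. A word of colors is *alternating* if consecutive letters differ. The sum of $\prod_ix_{c_i}$ over alternating words of length $t$ is $O(\Lambda(x)^t)$, uniformly for $x$ in compact sets.

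## B Proofs

### B.1 Hubs and seeds

**Lemma B.1.** *Fix $\alpha\ge1$, $\delta\in(0,1)$ and $k$. From any neighbor matrix $P$ of out-degree $k$, a randomized procedure that commutes in law with relabeling computes, in time $O(n)$, a matrix $A$ with these properties.*

1. *It has zero diagonal, $O(1)$ nonzero entries per row, and absolute row and column sums $O(1)$.*
2. *Every row has Euclidean norm at most $k^{-1/2}+\delta$.*
3. *For every $y\in\{\pm1\}^n$, $\|Ay-\alpha y\|\le\|Py-\alpha y\|+3\delta$.*

*The constants depend only on $\alpha,\delta,k$.*

*Proof.* Let $t=\lceil\delta^{-2}\rceil$ and $b=\lceil4^t(1+\alpha)^2/\delta^2\rceil$. By pigeonhole, there is a first $\Delta\in\{1,b,\dots,b^{t-1}\}$ such that at most a $\delta^2$ fraction of the links enter vertices with in-degree in $[\Delta,b\Delta)$. Split the columns as $P=P_{\rm low}+P_{\rm mid}+P_{\rm hub}$, according to whether the in-degree is below, in, or above this range. Then $\|P_{\rm mid}y\|\le\delta$.

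Randomly partition the in-neighbors of each hub into groups with sizes in $[b\Delta,2b\Delta)$. Let $B$ have one column $\mathbf 1_T/\sqrt{k|T|}$ for each group $T$, and let $G=BB^\top$. Each point lies in at most $k$ groups. So $G$ is sparse, nonnegative and positive semidefinite, with row sums at most $1$ and entries at most $1/(b\Delta)$. Define
$$A'=\alpha I+(I-G)^t(P_{\rm low}-\alpha I).$$

We have $P_{\rm hub}y=Bx$, where $x_T=\pm\sqrt{|T|/k}$ and hence $\sum_Tx_T^2\le n$. Therefore
$$A'y-\alpha y=(I-G)^t(Py-\alpha y-P_{\rm mid}y)-(I-G)^tBx .$$
The matrix $I-G$ is a contraction. The squared operator norm of $(I-G)^tB$ is at most $\max_{0\le s\le1}s(1-s)^{2t}\le1/(2t)$. Thus $\|A'y-\alpha y\|\le\|Py-\alpha y\|+2\delta$.

Next, write $A'-P_{\rm low}=\sum_{i\ge1}\binom ti(-G)^i(P_{\rm low}-\alpha I)$. Each $G^i$ has entries at most $1/(b\Delta)$, and $P_{\rm low}$ has column sums at most $\Delta$. So this difference has entries of size at most $2^t(1+\alpha)/b$, absolute row sums at most $2^t(1+\alpha)$, and absolute column sums at most $2^t(\Delta+\alpha)$. Its rows therefore have Euclidean norm at most $\delta$. Let $A$ be $A'$ with its diagonal deleted. This changes each coordinate of $A'y$ by at most $\delta$. ∎

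**Lemma B.2.** *Fix $\alpha\ge1$ and $\delta\in(0,\frac13)$. Run steps 1 and 2 with unit weights, taking the tolerance in Lemma B.1 and then $p$ sufficiently small. There are $K$ and $C$ such that, for $n\ge C/\gamma^3$ and outside an event of probability $\delta$, smoothness and edge $\gamma$ imply:*

- **(R1)** *$|V|\ge(1-\delta)n$, and the mean of $y$ on $V$ lies in $[-\delta,\delta]$.*
- **(R2)** *Each $A_j$ has zero row and column sums, absolute row and column sums at most $K$, and diagonal entries of size at most $K/|V|$.*
- **(R3)** *$\sum_vA_j(u,v)^2\le1/k_j+\delta$ for all $u$ and $j$.*
- **(R4)** *$\nu_j\le1-r_j^2+2\alpha(r_j-\rho_j)+\delta$ for all $j$.*
- **(R5)** *$\bar w=0$, $\max_v|w(v)|\le K$, and $\gamma'\ge\gamma/2$.*

*In the unseeded version, (R1)–(R4) hold in the same sense for $n\ge C$, with no condition on the edge.*

*Proof.* The column sums $c_v$ of $P_1$ add to $n$, so $|H|\le p^2\gamma n$. With high probability, $|V|\ge(1-3p)n$ and the mean of $y$ on $V$ is $O(p)$. This gives (R1).

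Restriction and centering keep the absolute sums bounded and change each entry by $O(1/n)$. This gives (R2) and (R3).

Smoothness gives $\|P_jy-\alpha y\|^2\le1-2\alpha\rho_j+\alpha^2$. Extended by zero, $z$ is within $O(\sqrt p)$ of $y$. The matrix of Lemma B.1 has operator norm bounded independently of $p$, by the Schur test. Centering cannot increase $\|Az-\alpha z\|$, since $\bar z=0$. Hence $\|A_jz-\alpha z\|^2\le1-2\alpha\rho_j+\alpha^2+\delta$. The left side equals $\nu_j+(r_j-\alpha)^2$, which gives (R4).

For (R5), let $\Gamma=n^{-1}\sum_{u\in V}(y_u-\bar y)w_0(u)$, where $\bar y$ is the mean over $[n]$. Since $P_1$ has zero diagonal,
$$\mathbb E_R\Gamma=\frac{1-p}{n}\sum_{u\notin H}(y_u-\bar y)(P_1\lambda)_u\ge(1-p)(1-2p^2)\gamma .$$
Changing whether a point $v\notin H$ lies in $R$ changes $\Gamma$ by at most $2(1+c_v)/(pn)$. By the Efron–Stein inequality, $\mathrm{Var}_R\Gamma=O(1/(p^4\gamma n))$, which is an arbitrarily small multiple of $\gamma^2$ for large $C$.

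The mean of $y$ on $V$ differs from $\bar y$ by $O(p^2\gamma)+O_P(n^{-1/2})$, and $|w_0|\le1/p$. So recentering $y$ on $V$ changes $\Gamma$ by $O(p\gamma)$ with high probability. Standardizing and averaging over $V$ can only increase a positive value. ∎

**Reduction to random relabeling.** Condition on $y$, $R$ and $S=H\cup R$. The event $H\cup R=S$ is preserved by relabelings that fix $S$ pointwise, and $w$ is an equivariant function of $P_1$ and $\lambda_S$. By Assumption 3.1, we may therefore relabel $(A_1,w),A_2,\dots,A_N$ by independent uniform label-preserving permutations of $V$ without changing their law. Conditions (R1)–(R5) are invariant under these permutations.

From now on we fix matrices and a seed that satisfy these conditions, apply the weights, and take expectations over the permutations. In the unseeded version, $w$ remains an independent sign vector. We write $n$ for $|V|$. In B.2–B.4 we assume, after enlarging $K$, that
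$$r_j,\ \sigma_j^2\in[1/K,K],\qquad\vartheta\le1-1/K. \tag{2}$$
This is verified in B.5. Constants $C$ in B.2–B.4 depend only on $N$ and $K$.

The functions that are constant on each class are spanned by $\mathbf 1$ and $z$. So (R2) and (R5) give, for $v\ne v'$,
$$\mathbb EA_j(v,v')=\frac{r_jz_vz_{v'}}{n}\big(1+O(1/n)\big),\qquad\mathbb E(A_jz)_v=r_jz_v,\qquad\mathbb Ew(v)=\gamma'z_v. \tag{3}$$
The last identity concerns the seeded version.

### B.2 Decoupling

An *item* of color $j$ is a factor $A_j(v,v')$ with $v\ne v'$, which we call an edge. In the seeded version, a factor $w(v)$ is also an item, of color $1$. The *components* of a product of items are the connected components formed by the items of each single color. Let component $i$ have $n_i$ vertices, $e_i$ items and product $X_i$. Put $b_i=6^{n_i}K^{e_i}n^{1-n_i}$.

**Lemma B.3.** *Suppose the product involves at most $Q$ vertices, where $Q^2/n$ is sufficiently small. Let $\eta=4Q/\sqrt n$. Then $|\mathbb EX_i|\le b_i$, and*
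$$\mathbb E\prod_iX_i=\big(1+O(Q^2/n)\big)\Big(\prod_i\mathbb EX_i+\mathcal E\Big),\qquad|\mathcal E|\le\prod_i\big(|\mathbb EX_i|+\eta b_i\big)-\prod_i|\mathbb EX_i| .$$

*Proof.* Different colors are independent, so it suffices to treat one color and multiply. Map each component into the fixed matrix by an independent uniform label-preserving injection $\varphi_i$. There are at least $(n/6)^{n_i}$ such injections.

If the image of one vertex is prescribed, the sum of $|X_i(\varphi_i)|$ over the remaining choices is at most $K^{e_i}$, by summing along a spanning tree. Hence $\mathbb E|X_i|\le b_i$. Likewise, the injections that meet a given set of at most $Q$ points contribute at most $(Q^2/n)b_i$ to this expectation.

The true law is that of $(\varphi_i)$ conditioned on having disjoint images, an event of probability $1-O(Q^2/n)$. By Möbius inversion, its indicator is $\sum_Tc_T$, where $T$ ranges over sets of components and
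$$c_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\,\mathbf 1[\text{the images indexed by }U\text{ are disjoint}].$$
We have $c_\emptyset=1$ and $|c_T|\le2^{|T|}$. Also $c_T=0$ if some image in $T$ meets no other image in $T$.

Otherwise the intersection graph on $T$ has no isolated vertex. It then has a dominating set of size at most $|T|/2$, namely the smaller side of a two-colored spanning forest. Take a union bound over this set and integrate the other injections first. This gives
$$\mathbb E\Big|c_T\prod_{i\in T}X_i\Big|\le4^{|T|}(Q^2/n)^{|T|/2}\prod_{i\in T}b_i=\prod_{i\in T}\eta b_i .$$
The components outside $T$ contribute $\prod_{i\notin T}\mathbb EX_i$. Summing over nonempty $T$ proves the claim. ∎

### B.3 Short paths

A *path* $\pi$ of length $d$ consists of distinct vertices $v_0,\dots,v_d$ and an alternating word $c_1,\dots,c_d$. Its weight is $X_\pi=\prod_tA_{c_t}(v_{t-1},v_t)$. Define the idealized vote
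$$W_j^d(u)=\Lambda^{1-d}\sum_{\pi:\ v_0=u,\ c_1=j}X_\pi\,h_{c_d}\,z_{v_d}.$$
It reads the true labels at distance $d$, and it is bounded by a constant depending on $d$.

**Lemma B.4.** *For fixed $d$, the following hold uniformly as $n\to\infty$.*

*(a) $\mathbb EW_j^d(u)=r_jh_jz_u+o(1)$.*

*(b) For fixed polynomials $g_j$, the average of $\prod_jg_j(W_j^d(u))$ over either class equals $\prod_j\mathbb Eg_j(W_j^d(u))+o(1)$ in probability. The expectations are taken at any $u$ in that class.*

*(c) With the convention $\mathrm{Var}\,W_i^0=0$,*
$$\mathrm{Var}\,W_j^{d+1}(u)=h_j^2\,\mathrm{Var}(A_jz)_u+\Lambda^{-2}\sum_v\mathbb EA_j(u,v)^2\sum_{i\ne j}\mathrm{Var}\,W_i^d(v)+o(1).$$

*Parts (a) and (b) also hold when every $A_j$ is transposed.*

*Proof.* Expand a moment as a sum over tuples of paths from $u$, and group the tuples by isomorphism type. Form the incidence graph between the vertices and the components of a tuple. It is connected. If the tuple has $Q$ vertices, its cycle rank is $\chi=\sum_i(n_i-1)-(Q-1)$.

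The sum of $\prod_ib_i$ over one type is $O(n^{-\chi})$. By Lemma B.3, up to $o(1)$ we may keep only the types whose incidence graph is a tree, and replace each expectation by $\prod_i\mathbb EX_i$. An alternating path traces a nonbacktracking walk in the incidence graph. In a tree, two such walks never meet again after they separate.

Part (a) now follows from (1), (3) and $\sum_vz_v^2=n$.

For (b), paths with different first colors share only $u$ and have no component in common. So the expectation factorizes over $j$. Dropping the requirement that their other vertices be distinct costs $O(1/n)$. For two roots $u$ and $u'$, the tuples in which the two families meet are connected, and they contribute $O(n)$ after summing over both roots. The other tuples factorize. Hence the class average has variance $o(1)$.

For (c), let $f=\Lambda^{-1}\sum_{i\ne j}W_i^d$, or $f=h_jz$ if $d=0$. Then $\mathbb Ef(v)=h_jz_v+o(1)$. In a pair of tree type, the first edges $(u,v)$ and $(u,v')$ form one component. If $v\ne v'$, the continuations are disjoint and contribute $h_j^2z_vz_{v'}$. If $v=v'$, they contribute $\mathbb Ef(v)^2$. Thus
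$$\mathbb EW_j^{d+1}(u)^2=h_j^2\,\mathbb E(A_jz)_u^2+\sum_v\mathbb EA_j(u,v)^2\,\mathrm{Var}f(v)+o(1).$$
The summands of $f$ are asymptotically uncorrelated by the factorization above, which gives (c).

The proofs of (a) and (b) did not use $\sigma_j$, and the remaining hypotheses are preserved by transposition. ∎

### B.4 Long paths

The main step is to show that Braid computes the idealized votes without knowing the labels. Let $\widehat W_j=W_j^D/(\mathbb E\|W_j^D\|^2)^{1/2}$.

**Proposition B.5.** *Given $\varepsilon'>0$, choose $D$, then $C_0$, then $C_1$ sufficiently large. In the seeded version let $L=\lceil C_0\log(2/\gamma)\rceil$ and $n\ge C_1/\gamma^3$. In the unseeded version let $L=\lceil C_0\log n\rceil$ and $n\ge C_1$. Let $J=\lceil e^{C_1L}\rceil$.*

*With probability at least $1-\varepsilon'$, there is a sign $s$ such that $\|F_j-s\widehat W_j\|\le\varepsilon'$ for all $j$. In the seeded version, $s=1$.*

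*Proof.* For a path of length $L$, put $Y_\pi=X_\pi w(v_L)$. Then
$$\Phi_j^L(u):=\mathbb E_\xi f_j^L(u)=\sum_{\pi:\ v_0=u,\ c_1=j,\ c_L\ne1}Y_\pi .$$
To *freeze* an item is to replace $A_c(v,v')$ by $r_cz_vz_{v'}/n$, or $w(v)$ by $\gamma'z_v$. Define $\tilde Y_\pi$ as follows.

- In the seeded version, freeze the seed and all edges after the first $D$.
- In the unseeded version, freeze all edges except the first $D$ and the last $D$.

Let $\tilde\Phi_j^L$ be the corresponding sum. We bound
$$\mathbb E(\Phi_j^L(u)-\tilde\Phi_j^L(u))^2=\sum_{\pi,\pi'}\mathbb E(Y_\pi-\tilde Y_\pi)(Y_{\pi'}-\tilde Y_{\pi'}). \tag{4}$$
In the unseeded version, averaging over $w$ removes the factors $w$ and keeps only the pairs with a common endpoint. Each summand expands into four terms. Steps 1 and 2 apply to any one of them.

**Step 1: the structure of a pair.** A *double edge* is a pair of vertices that both paths traverse, unfrozen and in the same color, in either direction. The shared vertices and the double edges form a graph. We call its connected components *runs*. A run is a subpath of both paths, possibly a single vertex.

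One run contains $u$. Let $m$ be the number of other runs and $\ell$ the total number of double edges. The *pattern* records the positions, lengths and orientations of the runs. Given $m$ and the length of the run at $u$, there are at most $(CL^3)^m$ patterns.

Because the paths alternate, each has at most one item of a given color at a given vertex. So a double edge is a component by itself. Call any other component with more than one item *exceptional*. It is a path, possibly ending in seeds, or a cycle of length at least four.

Consecutive items of an exceptional component meet at a *junction*. Each junction uses a place where $\pi$ enters or leaves a run, counting its seed as a final step. There are at most $2m+1$ such places. Hence there are at most $4m+2$ exceptional items, and the number $\omega$ of cycle components satisfies
$$\omega\le\lfloor(2m+1)/4\rfloor=\lfloor m/2\rfloor .$$

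**Step 2: summing over one pattern.** Apply Lemma B.3 with $Q=2L+2$. Our choices make $L^3/\sqrt n$ small and, in the seeded version, give $\eta\le\gamma'$. We bound the frozen items and the factors $|\mathbb EX_i|+\eta b_i$ as follows.

- An isolated or frozen edge gives at most $(1+C\eta)\,r_c|z_vz_{v'}|/n$.
- An isolated or frozen seed gives at most $C\gamma'$.
- An exceptional component gives at most $C$ per item and $1/n$ per edge, with an extra factor $n$ if it is a cycle.
- Let $M_c(v,v')=\mathbb EA_c(v,v')^2+C\eta/n$, whose row sums are at most $(1+C\eta)\sigma_c^2$. A double edge gives at most $M_c(v,v')$ if the two directions agree, and at most $\sqrt{M_c(v,v')M_c(v',v)}$ otherwise.

The factors $1+C\eta$ have a bounded product. Now sum over vertices, ignoring distinctness. The run at $u$ contributes at most $C\prod\sigma_c^2$, with the product taken over its edges. Every other run contributes at most $Cn\prod\sigma_c^2$. For a reversed run, this follows from Cauchy–Schwarz between the forward and backward products.

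There are $2(L-\ell-m)$ unshared vertices. All but $O(m+1)$ of them carry the factor $z_v^2$, which sums to exactly $n$. Each of the others contributes at most $Cn$. There are $2(L-\ell)$ non-double edges, each with a factor $1/n$. The total power of $n$ is therefore $\omega-m$.

Finally, sum over colors separately on the $m+1$ runs and on the at most $2(m+1)$ stretches outside them. Assigning the weight $r_c$ to an exceptional edge costs a constant. We find that the pairs with a given pattern and $\omega$ cycles contribute in absolute value at most
$$C^{m+1}\Lambda^{2L}\vartheta^{\ell}\,n^{\omega-m}. \tag{5}$$
In the seeded version, there is a further factor $\gamma'^2$ when each of the two seeds is isolated or frozen.

**Step 3: the leading pairs cancel.** In the seeded version, call a pair *simple* if $m=0$ and $\ell<D$. In the unseeded version, call it simple if $m=1$ and both runs have fewer than $D$ edges. These two runs are then a common initial segment and a common final segment. Whether a pair is simple does not depend on which of the four terms we consider.

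In a simple pair, every item that can be frozen is a component by itself. By (3), the four products of component means, with frozen factors included, agree up to a factor $1+O(L/n)$. They therefore cancel in (4) up to that error.

The error $\mathcal E$ of Lemma B.3 is at most a sum of $O(L)$ products, in each of which one factor $|\mathbb EX_i|+\eta b_i$ is replaced by $\eta b_i$. This replacement multiplies the corresponding bound of Step 2 by at most $C\eta$, or by $C\eta/\gamma'$ for a seed. So the simple pairs contribute at most
$$C\gamma'^2\Lambda^{2L}\,\frac{L^2}{\gamma'\sqrt n}\quad\text{(seeded)},\qquad\qquad\frac{C\Lambda^{2L}}{n}\,\frac{L^2}{\sqrt n}\quad\text{(unseeded)}.$$

**Step 4: the other pairs are negligible.** In the seeded version, if $m=0$ and $\ell<L$ then each seed is isolated or frozen. The patterns with $m\ge1$ contribute at most
$$C\Lambda^{2L}\sum_{m\ge1}(CL^3)^mn^{-\lceil m/2\rceil}\le C\Lambda^{2L}L^6/n .$$
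Including the case $m=0$, $\ell=L$, we find that (4) is at most
$$C\gamma'^2\Lambda^{2L}\Big(\vartheta^D+\frac{\vartheta^L}{\gamma^2}+\frac{L^6}{\gamma^2n}+\frac{L^2}{\gamma\sqrt n}\Big). \tag{6}$$

In the unseeded version, $m=0$ forces $\ell=L$. If $m=1$, then $\omega=0$ and the pattern is determined by the two run lengths. The patterns with $m\ge3$, or with $m=2$ and $\omega=0$, contribute at most $C\Lambda^{2L}L^{12}/n^2$.

It remains to consider $m=2$ and $\omega=1$. Since the last run contains the endpoint, $\pi$ enters or leaves runs at exactly four places, and the cycle uses all four. Each of the two stretches of $\pi$ between runs is then a single edge, so $\ell=L-2$. Altogether, (4) is at most
$$\frac{C\Lambda^{2L}}{n}\Big(\vartheta^D+(n+L^6)\vartheta^L+\frac{L^{12}}n+\frac{L^2}{\sqrt n}\Big). \tag{7}$$

Our choices of $D$, $C_0$ and $C_1$ make the brackets in (6) and (7) arbitrarily small. The same bounds hold for length $L+1$.

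**Step 5: evaluating the frozen sums.** Let $T_t(i,i')$ be the sum of $\prod r_c$ over the alternating words of length $t$ that do not start with $i$ and do not end with $i'$. For $N\ge3$, the matrix $(r_j\mathbf 1[i\ne j])$ is primitive, with right eigenvector $(h_j)$ and left eigenvector $(r_jh_j)$. By Perron–Frobenius, uniformly under (2),
$$\Lambda^{-t}T_t(i,i')\longrightarrow\Lambda h_ih_{i'}\Big/\sum_cr_ch_c^2 .$$
For $N=2$ and each $j$, exactly one word of length $L$ or $L+1$ occurs. A frozen stretch of length $t$ then has color weight within a constant factor of $\Lambda^t$.

Summing $\prod(z_v^2/n)$ over the distinct vertices inside a frozen stretch gives $1+O(L^2/n)$. In the unseeded version, we may also allow the first $D$ and last $D$ edges to meet. For each $u$, such configurations have total absolute weight $O_D(1)$, so this changes $\tilde\Phi_j^L(u)$ by $O_D(\Lambda^L/n)$. We obtain
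$$\tilde\Phi_j^L+\tilde\Phi_j^{L+1}=\begin{cases}\gamma'\Lambda^L\big(a_jW_j^D+o(1)\big)&\text{(seeded)},\\[2pt] n^{-1/2}\Lambda^L\big(a_j\,\Xi\,W_j^D+o(1)\big)&\text{(unseeded)}.\end{cases}$$
Here $a_j\ge1/C$, and $o(1)$ tends to zero in mean square as $L\to\infty$ and $L^2/n\to0$ with $D$ fixed. The scalar $\Xi=n^{-1/2}\sum_vW^*(v)w(v)$ is common to all $j$, where $W^*$ is $\sum_{i\ne1}W_i^D$ computed from the transposed matrices.

By Lemma B.4, with probability tending to one, $\|W_j^D\|\ge\langle z,W_j^D\rangle\ge r_jh_j/2$ and likewise $\|W^*\|\ge\Lambda h_1/2$. The entries of $W^*$ are bounded and $w$ is independent of them. So the central limit theorem gives $\Pr(|\Xi|\le x)\le Cx+o(1)$. These constants do not depend on $D$.

By (6), (7) and Markov's inequality, $\Phi_j^L+\Phi_j^{L+1}$ is a positive multiple of $sW_j^D$, up to arbitrarily small relative error and failure probability. Here $s=1$ in the seeded version and $s=\mathrm{sign}\,\Xi$ in the unseeded version. By Lemma B.4(b), $\|W_j^D\|^2$ concentrates around its mean.

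Finally, $|f_j^L(u)|\le C^L$, and the precision required is $e^{-O(L)}$. So averaging $J$ draws of $\xi$ suffices. ∎

### B.5 Proof of Theorem 5.1

We first choose parameters so that (2) holds and, for every fixed $D$,
$$\frac{r_jh_j}{(\mathbb E\|W_j^D\|^2)^{1/2}}\ge\mu-o(1). \tag{8}$$
By (3), $\mathrm{Var}(A_jz)_u$ averages to $\nu_j$ over $u$. It is constant on each class, so it is everywhere at most $2\nu_j/(1-\delta)$.

**The general case.** Before weighting, (R4) gives $r_j\ge\rho_j-1/\alpha$, and it bounds $r_j$ and $\nu_j$ above in terms of $\alpha$. Give view $j$ the weight $k_j\rho_j$. Then $r_j\ge s_j-O(1/\alpha)$, and we may take $\sigma_j^2=s_j+O(\delta)$.

The hypothesis says that $\Lambda(s)>1$, and $\Lambda(\cdot)$ is continuous and increasing. For large $\alpha$ and all small $\delta$, it follows that $\vartheta\le\frac12(1+1/\Lambda(s))<1$. This gives (2).

Take maxima over $u$ in Lemma B.4(c). The resulting linear recursion has spectral radius $\vartheta$, so the variances are at most a constant plus $o(1)$. This constant does not depend on $D$, $\delta$ or $K$. Hence (8) holds for some $\mu>0$ that depends only on $N$ and $(k_j,\rho_j)$.

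**The equal case.** Use unit weights. Replace $\rho$ and $k$ by slightly smaller real numbers, keeping $\kappa>1$ and changing $e_*$ by at most $\varepsilon/2$. With these new values, set
$$a=\frac{\kappa-\rho^2}{\kappa-1}>1,\qquad\alpha=\frac a\rho=\frac1\mu,\qquad g=\frac a{\rho^2}-1=(N-1)k(a-1),$$
and define $B(r)=1-r^2+2\alpha(r-\rho)$. For small $\delta$, the slack in $\rho$ and $k$ turns (R3) and (R4) into $\sigma_j^2=1/k$ and $\nu_j/(1-\delta)\le B(r_j)$. Expanding both sides verifies the identity
$$B(r)+a-1=gr^2-(g+1)(r-\rho)^2. \tag{9}$$

The set $\{r:B(r)\ge0\}$ is a compact subset of $(0,\infty)$. On it, (9) gives $(N-1)kr^2>1$ when $r\ne\rho$. At $r=\rho$ the same inequality is $\kappa>1$. Since $\Lambda\ge(N-1)\min_jr_j$ and $\Lambda(\sigma^2)=(N-1)/k$, condition (2) follows.

We claim that, for all $d$ and $j$,
$$\sum_{i\ne j}\max_v\mathrm{Var}\,W_i^d(v)\le2k(a-1)\Lambda^2h_j^2+o(1). \tag{10}$$
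This is trivial for $d=0$. Assume it for $d$, and put $x_i=r_ih_i$. By Lemma B.4(c) and (9),
$$\max_v\mathrm{Var}\,W_i^{d+1}(v)\le2h_i^2\big(B(r_i)+a-1\big)+o(1)\le2g\big[x_i^2-(x_i-\rho h_i)^2\big]+o(1).$$
By (1), $x_i-\rho h_i=(1+\rho/\Lambda)(x_i-c)$, where $c=\rho/(\Lambda+\rho)$ does not depend on $i$. A sum of squared deviations is smallest about the mean, so
$$\sum_{i\ne j}\big[x_i^2-(x_i-\rho h_i)^2\big]\le\sum_{i\ne j}\big[x_i^2-(x_i-c)^2\big]\le\frac{\big(\sum_{i\ne j}x_i\big)^2}{N-1}=\frac{\Lambda^2h_j^2}{N-1}.$$
This proves (10) for $d+1$.

Now average Lemma B.4(c) over $u$ and use (10). Up to $o(1)$,
$$\mathbb E\|W_j^D\|^2\le h_j^2\big(r_j^2+B(r_j)+2(a-1)\big)=h_j^2(2\alpha r_j-1)\le\alpha^2r_j^2h_j^2 .$$
This is (8).

**Combining the votes.** Negating every $F_j$ negates the output in law, so we may assume that $s=1$ in Proposition B.5. Let $e_+$ and $e_-$ be the average probabilities of error in step 4 on the two classes. The choice of $\tau$ and (R1) give $|e_+-e_-|=O(\delta)$.

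The function $\log(q(x)/q(-x))$ is Lipschitz. So replacing $F_j$ by $\widehat W_j$ changes $e_\pm$ by $O(\varepsilon')$, whatever the value of $\tau$. The constants here and below depend only on $N$ and $\mu$.

Direct expansion gives
$$q(x)q(-x)=4(1-\mu^2)+\mu^4(x^2-1)^2\ge4(1-\mu^2).$$
Together with $1/(1+t)\le1/(2\sqrt t)$, this yields
$$e_\pm\le\frac{\tau^{\mp1/2}}2\ \operatorname*{avg}_{u:\,y_u=\pm1}\ \prod_j\frac{q(\mp\widehat W_j(u))}{2\sqrt{1-\mu^2}}+O(\varepsilon').$$

Let $E_{j,\pm}=\mathbb Eq(\mp\widehat W_j(u))$ for $u$ in class $\pm1$. By Lemma B.4(b), we may replace each numerator by $E_{j,\pm}$, at a cost of $o(1)$ in probability. Since $q(x)=2-\mu^2+2\mu x+\mu^2x^2$, the normalization of $\widehat W_j$ and (8) give
$$\sqrt{E_{j,+}E_{j,-}}\le\tfrac12(E_{j,+}+E_{j,-})\le2(1-\mu^2)+O(\delta)+o(1).$$

The smaller of two numbers is at most their geometric mean, in which $\tau$ cancels. Therefore
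$$\min(e_+,e_-)\le\tfrac12(1-\mu^2)^{N/2}+O(\delta+\varepsilon')+o(1).$$
The same bound holds for the maximum, since $|e_+-e_-|=O(\delta)$. The sampled error concentrates by Hoeffding's inequality, and the points outside $V$ add at most $\delta$. Taking $\delta$ and $\varepsilon'$ small proves both error bounds.

Each $A_j$ is a sparse matrix composed with centering, so a multiplication by it costs $O(n)$. The total cost is $O(nLJ)$, which gives the stated running times. ∎

### B.6 Proof of Theorem 5.3

Let $\theta_j=\sqrt{\rho_j}$. View $j$ assigns each point to a *cell* $Z_j(u)\in[m_j]$ and embeds it as the corresponding standard basis vector. Each cell $c$ has a hidden bit $\phi_j(c)\in\{\pm1\}$. The LM is correct independently with probability $\beta$.

**The instance for (a).** Let $n$ be divisible by every $k_j+1$, and let each cell of view $j$ contain exactly $k_j+1$ points. Given $y$, draw the pairs $(Z_j,\phi_j)$ independently, with probability proportional to
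$$\prod_u\big(1+\theta_jy_u\phi_j(Z_j(u))\big). \tag{11}$$
Assumption 3.1 holds by symmetry. The neighbors of a point are its cellmates.

An equivalent description is useful. Generate independent cells, each with a uniform bit and with $k_j+1$ labels that independently equal the bit with probability $(1+\theta_j)/2$. Condition on the number of positive labels being $n_+$, the number in $y$. Then match points to positions with the same label uniformly at random.

Let $q_j(n_+)$ be the probability of the conditioning event. The normalizer of (11) is proportional to $q_j(n_+)/\binom n{n_+}$. By the lattice local limit theorem, for $n_+=n/2+O(\sqrt n)$ we have $q_j(n_+)=\Theta(n^{-1/2})$ and $q_j(n_++1)/q_j(n_+)\to1$. Two facts follow, each with high probability.

1. Flipping a bounded number of labels or bits changes the normalizers by a factor $1+o(1)$.
2. The empirical distribution of cell types converges to the unconditioned one. This is because a fixed deviation has exponentially small probability before conditioning.

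The second fact gives $\langle y,P_jy\rangle\to\theta_j^2=\rho_j$. The limit of the edge follows because the LM's errors are independent and the in-degrees are bounded.

Now explore the graph of points and cells from a fixed point. In each new view, a point occupies a uniformly random unused position with its label. So every ball of fixed radius converges in law to a tree. In this tree, each point has one cell of each color, and each cell of color $j$ has $k_j$ further points. The signs are broadcast from the root, with correlation $\theta_j$ across each link of color $j$.

**The instance for (b).** Let $m_j=\lfloor n/k_j\rfloor$ and draw all bits independently and uniformly. Given the bits, draw i.i.d. points with conditionally independent cells, where
$$\Pr(Z_j(u)=c\mid y_u)=\frac{1+\theta_jy_u\phi_j(c)}{m_j(1+\theta_jy_u\bar\phi_j)} .$$
The normalizer is now proportional to $(1+\theta_j\bar\phi_j)^{n_+}(1-\theta_j\bar\phi_j)^{n-n_+}$. Fact 1 holds again, because $\bar\phi_j$ and $\bar y$ are $o(1)$. The local limit is the same tree, except that each cell has $\mathrm{Poisson}(k_j)$ further points.

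The limiting fraction of neighbor links that stay within a cell is
$$\mathbb E\min\{\mathrm{Poisson}(k_j),k_j\}/k_j=1-e^{-k_j}k_j^{k_j}/k_j!\ \ge\ 1-(2\pi k_j)^{-1/2}.$$
These links have label correlation $\rho_j$. The other links go to the points with the smallest tie-breaking keys, so outside a bounded number of cells their targets depend only on the size of the source's cell. That size is asymptotically independent of the source's label. These links therefore contribute $o(1)$ to both the smoothness and the edge.

**Reduction to the tree.** Fix a point $u$ and a depth $D$. Reveal all cell assignments, all predictions, and all labels and bits at distance at least $2D$ from $u$. This can only reduce the Bayes error. By (11) and fact 1, the posterior of the remaining signs is within a factor $1+o(1)$ of the posterior in the tree model. Hence the error at $u$ is at least $\frac12-\frac12\sqrt I-o(1)$, where $I$ is the mean square of the posterior mean of the root sign in the tree.

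**Information on the tree.** Passing through a link of correlation $\theta$ multiplies this mean square by $\theta^2$. Consider two conditionally independent, sign-symmetric observations of a uniform sign, whose posterior means have absolute values $x_1$ and $x_2$. These absolute values are independent. Given them, the combined posterior mean $x$ satisfies
$$\mathbb E[1-x^2\mid x_1,x_2]=\frac{(1-x_1^2)(1-x_2^2)}{1-x_1^2x_2^2}\ge(1-x_1^2)(1-x_2^2).$$

Independently keep each link of color $j$ with probability $\theta_j^2$, and mark each point with probability $(2\beta-1)^2$. By induction on the tree, the two rules above show that $I$ is at most the probability that the root is connected to a marked point or to depth $2D$.

The points of the root's cluster $\mathcal C$ form a multitype branching process. A point reached through color $i$ has on average $k_j\theta_j^4=s_j$ children of each color $j\ne i$. By hypothesis, the mean matrix has spectral radius at most $1$. Every point is childless with positive probability, so $\mathcal C$ is almost surely finite. Letting $D\to\infty$ proves the error bound with
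$$\psi(\beta)=\mathbb E\Big[1-\big(1-(2\beta-1)^2\big)^{|\mathcal C|}\Big],$$
where $|\mathcal C|$ counts points. This tends to $0$ as $\beta\downarrow\frac12$, by dominated convergence. In the equal case with $\kappa<1$,
$$\mathbb E|\mathcal C|=1+\frac{Nk\rho^2}{1-\kappa}\le\frac2{1-\kappa},$$
where we use $N\ge2$, as throughout the equal case. This gives the stated bound on $\psi$.

Finally, suppose that $\hat y$ ignores the LM. Then $\langle\hat y,\lambda\rangle=(2\beta-1)\langle\hat y,y\rangle+O_P(n^{-1/2})$. Choosing the sign of $\hat y$ to agree with $\lambda$ gives expected correlation $\mathbb E|\langle\hat y,y\rangle|-o(1)$ with $y$. So $\limsup\mathbb E|\langle\hat y,y\rangle|\le\sqrt{\psi(\beta)}$ for every $\beta>\frac12$, and the limit is zero. ∎

### B.7 Proof of Proposition 5.4

Let $\delta=1/(2N)$. Independently in each view, a point with label $y$ is embedded as follows.

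- With probability $\delta$ it is a *center*, placed at $(10y,0)$.
- Otherwise it is placed at $(10b,e_I)$. Here $b\in\{\pm1\}$ equals $y$ with probability $M=(1+\rho)/2$, and $e_I$ is a uniformly random basis vector of $\mathbb R^{n^3}$.

The LM is correct on the centers of view 1 and flips a fair coin elsewhere.

With probability tending to one, the indices $I$ within each view are distinct. All neighbors of a point are then centers with the same first coordinate. So the smoothness and the edge both converge to $\delta+(1-\delta)\rho>\rho$.

Reveal the distribution to the method. The other points then carry no information about a given label. With probability $(1-\delta)^N\ge\frac12$, the point is a center in no view. In that case its data amount to $N$ independent votes of accuracy $M$, and the Bayes rule is majority vote. By Stirling's formula, its error is at least
$$\tfrac12\Pr\big(\mathrm{Bin}(N,M)=\lfloor N/2\rfloor\big)\ge2c_\rho N^{-1/2}\big(4M(1-M)\big)^{N/2}$$
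for some $c_\rho>0$. Since $4M(1-M)=1-\rho^2$, the claim follows. ∎
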